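# Uniform Uniqueness for Real Linear Systems with a CPD Constrained Solution of High Order: Constructions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An underdetermined linear system can determine its solution if that solution is known to be a tensor of low rank. We ask how many equations one real coefficient matrix needs in order to determine *every* such solution. For rank-1 tensors of size $2\times\cdots\times2$ and order $N\ge2$, the answer is exactly $N+2$ for even $N$ and $N+3$ for odd $N$. The complex problem is known to require at least $2N$ equations. The optimal real system is explicit, polynomially conditioned, and solvable in $O(N)$ operations. For mode sizes up to nine, we determine the rank-1 answer up to an additive constant: a mode of size $I$ costs $2^{\lceil\log_2 I\rceil}-1$ equations. For fixed rank $R$ and a common mode size $I\in\{2,4,8\}$, we show that $(2R-1)(I-1)N+O(\sqrt N)$ equations suffice. If $R$ is a power of two, this is asymptotically optimal along an infinite sequence of orders.

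KEY WORDS: multilinear systems; canonical polyadic decomposition; uniqueness; real tensors; immersions; $k$-regular maps

## 1. INTRODUCTION

Long vectors are often stored by reshaping them into tensors with many small modes and imposing a low-rank model. Boussé, Vervliet, Domanov, Debals, and De Lathauwer [1] studied linear systems whose solution is constrained to have a canonical polyadic decomposition (LS-CPD):

$$Ax=b,\qquad x=\sum_{r=1}^R u_r^{(1)}\otimes\cdots\otimes u_r^{(N)},\qquad u_r^{(n)}\in\mathbb R^{I_n}.$$

Put $d=\sum_n(I_n-1)$. According to [1, Lemma 1], a tensor that is fixed in advance is determined by $R(d+1)+1$ generic equations. A measurement device, however, uses the same matrix for all inputs. This calls for *uniform uniqueness*: the LS-CPD should have at most one solution tensor for every $b$. We investigate how close to the count of [1] this stronger guarantee can be obtained.

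A dimension count shows that $2R(d+1)$ generic equations give uniform uniqueness; see [2] for the general theory. Over $\mathbb C$, the factor two is essentially unavoidable when $R=1$. Improving a bound of Dufresne and Jeffries [3], Görlach [4, Theorem 1.4] showed that at least $2d+2-\min_n I_n$ equations are needed. Over $\mathbb R$, savings are possible. For example, Xu [5] found 11 equations that determine all real $4\times4$ matrices of rank one, whereas the complex problem needs 12.

In this paper, we show that for real tensors of high order the factor two can disappear altogether. If $R=1$ and all $I_n=2$, the count of [1] equals $N+2$. For even $N$, we construct $N+2$ equations that give uniform uniqueness, and we prove that fewer never do. For odd $N\ge3$, exactly one more equation is needed.

For larger mode sizes, the cost of a mode is bounded on both sides by invariants of real projective space. The bounds agree for $I\le9$:

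| Mode size $I$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| One fixed tensor [1] | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Uniform, complex [3, 4] | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 |
| Uniform, real (Theorem 2) | 1 | 3 | 3 | 7 | 7 | 7 | 7 | 15 |

*Table I. Equations per mode for $R=1$. The totals hold up to an additive constant independent of $N$.*

Furthermore, for fixed $R$ and mode sizes 2, 4, or 8, we lower the generic count to $(2R-1)d+O(\sqrt N)$. The coefficient $2R-1$ cannot be reduced when $R$ is a power of two.

Several of our tools come from earlier work. Topological obstructions were applied to measurement counts in [6]. Placing an immersed manifold in a thin tube around an embedded one is a classical way to embed a product; see, e.g., [7]. Our task is to do this with *multilinear* maps. For higher rank, we use Chisholm's bound on $k$-regular maps [8] and adapt an idea of Buczyński, Januszkiewicz, Jelisiejew, and Michałek [9]: shrink the domain before projecting. Their maps are obtained from polynomials on a small ball, whereas ours must be linear in the tensor and work globally.

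The rest of this section fixes notation and lists the results that we quote. Section 2 treats rank-1 tensors of size $2\times\cdots\times2$. Larger mode sizes and higher ranks follow in Sections 3 and 4. Section 5 states what remains open.

### 1.1. Notation and definitions

Let $V=\mathbb R^{I_1}\otimes\cdots\otimes\mathbb R^{I_N}$, with all $I_n\ge2$. We identify a tensor with its vectorization and use the Euclidean norm. Rank always means real rank.

The cone of tensors of rank at most one is $X=X(V)$. Its unit vectors form a compact manifold $X^1$. The tangent space of $X^1$ at $x$ is $T_x\subset x^\perp$, and that of $X$ is $\mathbb Rx\oplus T_x$. The quotient $Y=X^1/\pm1$ equals $\prod_n\mathbb{RP}^{I_n-1}$. It has dimension $d$ and tangent spaces $\operatorname{Hom}(\mathbb Rx,T_x)$.

**Definition 1.** The number $\mu_R$ is the least $M$ for which some linear map $A:V\to\mathbb R^M$ is injective on the tensors of rank at most $R$. Equivalently, $\ker A$ contains no nonzero tensor of rank at most $2R$.

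We write $\hat I=2^{\lceil\log_2I\rceil}$, and $\alpha(k)$ for the number of ones in the binary expansion of $k$. Finally, $\tau(I)$ is the least rank of a trivial vector bundle that contains the tangent bundle of $\mathbb{RP}^{I-1}$. It is nondecreasing in $I$ and does not exceed the immersion dimension of $\mathbb{RP}^{I-1}$.

### 1.2. Topological and algebraic prerequisites

Besides Alexander duality and the Borsuk–Ulam theorem [10], we use the following facts.

**(P1)** For every $n$ there is a linear map $\rho$ from $\mathbb R^n$ to the real $2^n\times2^n$ matrices such that $\rho(u)$ is orthogonal whenever $\|u\|=1$. This is the Hurwitz–Radon construction [11].

**(P2)** We have $\tau(I)\le\hat I-1$ for $2\le I\le9$. Indeed, $\mathbb{RP}^1$, $\mathbb{RP}^3$, and $\mathbb{RP}^7$ are parallelizable, and $\mathbb{RP}^8$ immerses in $\mathbb R^{15}$ by Whitney's theorem [12].

**(P3)** Let $\xi$ be a real vector bundle of rank $d$ over a closed manifold. Let $\ell$ be the first Stiefel–Whitney class of the tautological line bundle on $P(\xi)$. Integration over the fiber sends $\ell^{d-1+j}$ to the dual Stiefel–Whitney class $\bar w_j(\xi)$. This follows from the projective bundle relation $\sum_iw_i(\xi)\ell^{d-i}=0$ [11].

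**(P4)** A continuous map is *$k$-regular* if it sends any $k$ distinct points to linearly independent vectors. If $n$ is a power of two, a $k$-regular map $\mathbb R^n\to\mathbb R^M$ requires $M\ge n(k-\alpha(k))+\alpha(k)$ [8, Theorem 2].

**(P5)** Closures and semialgebraic images do not increase the dimension of a semialgebraic set. If all fibers of a continuous semialgebraic surjection have dimension $f$, the dimension of its domain exceeds that of its image by $f$ [13].

## 2. RANK-1 SOLUTIONS OF SIZE $2\times\cdots\times2$

We define the coefficient matrix in Subsection 2.1 and solve the resulting system in Subsection 2.2. Subsection 2.3 proves optimality.

### 2.1. Definition of the coefficient matrix

Identify $\mathbb R^2$ with $\mathbb C$. For $S\subset\{1,\dots,N\}$, define an $\mathbb R$-linear map $\varphi_S:V\to\mathbb C$ by

$$\varphi_S(u_1\otimes\cdots\otimes u_N)=\prod_{n\in S}\bar u_n\prod_{n\notin S}u_n .$$

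For a nonzero $x=u_1\otimes\cdots\otimes u_N$, put $\pi=u_1\cdots u_N$ and $w_n=\bar u_n/u_n$. Then

$$|\pi|=\|x\|,\qquad |w_n|=1,\qquad \varphi_S(x)=\pi\prod_{n\in S}w_n .$$

The functionals $u/\sqrt2$ and $\bar u/\sqrt2$ are the rows of a unitary matrix, so $\sum_S|\varphi_S(T)|^2=2^N\|T\|^2$ for all $T\in V$. Complementary sets give conjugate values. Hence

$$\|T\|\le\max_{S\subset\{1,\dots,N-1\}}|\varphi_S(T)|. \tag{1}$$

In particular, $\pi,w_1,\dots,w_{N-1}$ determine $x$.

Now let $N$ be even. Arrange $1,\dots,N-1$ in a binary tree in which each node $j<N/2$ has children $2j$ and $2j+1$. Define

$$y_1=w_1,\qquad y_{2j}=w_{2j}\,(1+y_j/4),\qquad y_{2j+1}=w_{2j+1}\,(\mathrm i+y_j/4). \tag{2}$$

By induction, $|y_j|\le4/3$. Each $y_j$ is a fixed linear combination of square-free monomials in the $w_n$. Thus $\pi y_j$ is a fixed linear combination of the $\varphi_S(x)$. Keeping only the leaves of the tree, we obtain a linear map

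$$Ax=(\pi,\ \pi y_{N/2},\ \dots,\ \pi y_{N-1})\in\mathbb C^{N/2+1}=\mathbb R^{N+2}. \tag{3}$$

For example, if $N=4$, the six measurements are the real and imaginary parts of

$$u_1u_2u_3u_4,\qquad (u_1+\bar u_1/4)\,\bar u_2u_3u_4,\qquad(\mathrm iu_1+\bar u_1/4)\,u_2\bar u_3u_4 .$$

### 2.2. Algebraic computation

By (2), the moduli of $y_{2j}$ and $y_{2j+1}$ are the distances from $y_j/4$ to $-1$ and $-\mathrm i$. These distances locate $y_j$, after which the phases reveal $w_{2j}$ and $w_{2j+1}$. Algorithm 1 repeats this step from the leaves to the root.

> **Algorithm 1:** Solution of $Ax=b$ for the matrix in (3)
>
> **Input:** $b=Ax$ with $x\in X$. **Output:** factor vectors of $x$.
>
> 1. Read off $\pi$. If $\pi=0$, return zero. Otherwise divide by $\pi$ to obtain $y_{N/2},\dots,y_{N-1}$.
> 2. For $j=N/2-1,\dots,1$, set $P=|y_{2j}|^2$ and $Q=|y_{2j+1}|^2$, and compute
> $$\delta=\tfrac12(P-Q),\qquad \sigma=\sqrt{P+Q-1-\delta^2}-1,\qquad y_j=2(\sigma+\delta)+2\mathrm i(\sigma-\delta).$$
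> 3. Obtain $w_1,\dots,w_{N-1}$ from (2).
> 4. For $n<N$, choose $u_n$ with $u_n^2=\bar w_n$. Set $u_N=\pi/(u_1\cdots u_{N-1})$.

**Lemma 1.** Let $N$ be even. Algorithm 1 recovers every $x\in X$ using $O(N)$ arithmetic operations and square roots. Moreover, all $x,x'\in X$ satisfy

$$\|Ax\|\le\sqrt{N+1}\,\|x\|,\qquad \|x-x'\|\le7N^4\,\|Ax-Ax'\|. \tag{4}$$

*Proof.* Write $z=y_j/4=s+\mathrm it$, so that $|z|\le1/3$. We have $P=|1+z|^2$ and $Q=|\mathrm i+z|^2$. Therefore

$$P-Q=2(s-t),\qquad P+Q-1-(s-t)^2=(1+s+t)^2 .$$

Since $1+s+t>0$, Step 2 returns $y_j$. The divisors in Step 3 have modulus at least $2/3$. The tensor from Step 4 has the same $\pi,w_1,\dots,w_{N-1}$ as $x$, so it equals $x$ by (1).

The first inequality in (4) follows from $|y_j|\le4/3$. The second is immediate if one tensor is zero. Otherwise, let $\Delta$ denote the difference between the quantities belonging to $x$ and $x'$. With $m=(z+z')/2$ and the Euclidean inner product on $\mathbb C=\mathbb R^2$,

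$$(\Delta P,\Delta Q)=2\bigl(\Delta z+\langle m,\Delta z\rangle(1,1)\bigr).$$

The norm of this vector is at least $2(1-\sqrt2/3)|\Delta z|\ge|\Delta y_j|/4$. It is also at most $\frac83\|(\Delta y_{2j},\Delta y_{2j+1})\|$. Hence

$$|\Delta y_j|\le11\,\|(\Delta y_{2j},\Delta y_{2j+1})\| .$$

Let $e$ be the Euclidean norm of the differences at the leaves, and let $H\le\log_2N$ be the depth of the tree. By induction, the differences at depth $h$, together with those at shallower leaves, have norm at most $11^{H-h}e$. Since $11<2^{7/2}$,

$$\sum_j|\Delta y_j|\le\sum_{h=0}^H2^{h/2}11^{H-h}e\le\tfrac43N^{7/2}e .$$

From (2), $|\Delta w_j|\le\frac32\bigl(|\Delta y_j|+\frac14|\Delta y_{\lfloor j/2\rfloor}|\bigr)$ for $j>1$. Summing gives $\sum_{j<N}|\Delta w_j|\le3N^{7/2}e$. Next, the identity $\pi'\Delta y_j=\Delta(\pi y_j)-y_j\Delta\pi$ gives

$$|\pi'|\,e\le\bigl(1+\tfrac43\sqrt{N/2}\bigr)\|Ax-Ax'\|\le2\sqrt N\,\|Ax-Ax'\| .$$

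Finally, (1) yields

$$\|x-x'\|\le|\Delta\pi|+|\pi'|\sum_{j<N}|\Delta w_j|\le7N^4\|Ax-Ax'\|. \qquad\square$$

By (4), uniform uniqueness survives every perturbation of $A$ with spectral norm below $1/(7N^4)$.

### 2.3. Minimal number of equations

**Theorem 1.** For real tensors of size $2\times\cdots\times2$ and order $N\ge2$,

$$\mu_1=\begin{cases}N+2,&N\text{ even},\\ N+3,&N\text{ odd}.\end{cases}$$

*Proof.* Fixing the last factor shows that $\mu_1$ is nondecreasing in $N$. Lemma 1 therefore gives both upper bounds. For $N=2$, every tensor has rank at most two, so $\mu_1=4$. It remains to exclude $M=N+2$ for odd $N\ge3$. Smaller $M$ are then excluded by adding zero rows, and the even case follows by monotonicity.

Suppose that $N\ge3$ is odd and that $A:V\to\mathbb R^{N+2}$ is injective on $X$. The manifold $X^1$ is a quotient of the group $(S^1)^N$ by a finite subgroup, so it is an $N$-torus. The odd map $x\mapsto Ax/\|Ax\|$ identifies it with a subset $\Sigma\subset S^{N+1}$. Alexander duality gives

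$$\tilde H_0(S^{N+1}\setminus\Sigma;\mathbb Z)\cong H^N(\Sigma;\mathbb Z)\cong\mathbb Z .$$

In particular, the complement of $\Sigma$ has two components.

The duality is natural under homeomorphisms of $(S^{N+1},\Sigma)$, up to multiplication by their degree on the sphere. The antipodal map has degree $(-1)^{N+2}=-1$. On $\Sigma$ it is homotopic to the identity, as one sees by rotating $u_1$ through a half turn. It therefore acts as $-1$ on $\tilde H_0$, which means that it exchanges the two components. Hence the signed distance $f$ to $\Sigma$ is an odd continuous function whose zero set is $\Sigma$.

The product $\pi$ defines an odd continuous map $\Sigma\to\mathbb C\setminus\{0\}$. Extend it to a continuous map $S^{N+1}\to\mathbb C$, and let $g$ be the odd part of the extension. Then $(f,g):S^{N+1}\to\mathbb R^3$ is odd and has no zero. This contradicts the Borsuk–Ulam theorem. $\square$

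## 3. RANK-1 SOLUTIONS WITH LARGER MODE SIZES

Subsection 3.1 turns the bundle embeddings that define $\tau$ into multilinear equations. Subsection 3.2 supplies the lower bound. From now on, all mode sizes are at most a fixed integer $J$, except for the auxiliary mode $\mathbb R^m$ below.

### 3.1. Construction

Put $p=2^J$ and $g=2^p$, so that $p$ divides $g$. Choose maps $\rho:\mathbb R^J\to\mathbb R^{p\times p}$ and $\rho':\mathbb R^p\to\mathbb R^{g\times g}$ as in (P1). Regard each mode as a subspace of $\mathbb R^J$, and extend $\rho$ linearly to tensors by

$$\rho(u_1\otimes\cdots\otimes u_n)=\rho(u_1)\cdots\rho(u_n).$$

Then $\rho(x)$ is orthogonal for $x\in X^1$. We let $\rho(x)$ and $\rho'(r)$ act block diagonally on spaces whose dimensions are multiples of $p$ and $g$, respectively.

The first lemma is a version of the companion linearization of a matrix polynomial.

**Lemma 2.** Let $U$ be a tensor space with mode sizes at most $J$, and let $a,c$ be multiples of $p$. Let $\Lambda(x)$ be a $c\times a$ matrix whose entries are polynomials in the products $x_\kappa x_\lambda$ of entries of $x\in U$. For every sufficiently large multiple $s$ of $p$, there are an injective linear map $\iota:\mathbb R^a\to\mathbb R^{s+c}$ and an $(s+c)\times s$ matrix $L(x)$, linear in $x$, such that for all $x\in X^1(U)$:

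1. $L(x)$ has full column rank;
2. if $\iota(w)$ lies in the range of $L(x)$, then $\Lambda(x)w=0$.

*Proof.* Consider matrix functions on $X^1(U)$ whose dimensions are multiples of $p$. Call such a function *elementary* if it equals $C(x)\rho(x)^{\mathrm T}$ with $C$ linear. Constant matrices are elementary, since $\rho(x)\rho(x)^{\mathrm T}=\mathrm{Id}$.

Let $\mathcal P$ be the set of finite products of elementary functions. After padding products with identity factors, we see that $\mathcal P$ is closed under block diagonal sums. Multiplication by constant matrices then shows that it is closed under ordinary sums.

The set $\mathcal P$ contains $x_\kappa\rho(x)^{\mathrm T}$. Multiplying on both sides by constant matrices and adding, we obtain $x_\kappa\rho(x)_{i1}\mathrm{Id}_p\in\mathcal P$. Since $\sum_i\rho(x)_{i1}^2=1$, it follows that $x_\kappa x_\lambda\mathrm{Id}_p\in\mathcal P$. Thus $\Lambda\in\mathcal P$, say

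$$\Lambda=(C_h\rho^{\mathrm T})\cdots(C_1\rho^{\mathrm T}),$$

where the argument $x$ is omitted. Set $\iota(w)=(w,0,\dots,0)$ and

$$L(x)(z_0,\dots,z_{h-1})=(\rho z_0,\ \rho z_1-C_1z_0,\ \dots,\ \rho z_{h-1}-C_{h-1}z_{h-2},\ -C_hz_{h-1}).$$

Forward substitution proves both properties. Appending diagonal blocks $\rho(x)$ to $L(x)$ increases $s$ by any multiple of $p$. $\square$

Next, we show how to add a group of $g$ modes of size $I$ at a cost of $g\tau(I)$ equations. We regard $\mathbb R^p$ as the span of the first $p$ coordinate vectors of $\mathbb R^m$.

**Lemma 3.** Let $U=(\mathbb R^I)^{\otimes g}$ with $2\le I\le J$, and put $q=g\tau(I)$. For every sufficiently large multiple $m$ of $p$, there is a linear map $E:U\otimes\mathbb R^m\to\mathbb R^{m+q}$ with two properties. It is injective on $U\otimes\mathbb R^p$. It is also injective on the tangent space of $X(U\otimes\mathbb R^m)$ at each point of

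$$K=\{x\otimes r:\ x\in X^1(U),\ r\in\mathbb R^p,\ \|r\|=1\}.$$

*Proof.* The tangent bundle of $(\mathbb{RP}^{I-1})^g$ embeds in the trivial bundle of rank $q$. Using the description $\operatorname{Hom}(\mathbb Rx,T_x)$ of its fibers, we obtain linear maps $j_x:U\to\mathbb R^q$ that depend continuously on $x\in X^1(U)$. They are injective on $T_x$, vanish on $T_x^\perp$, and satisfy $j_{-x}=-j_x$. Define $\Lambda_0(x):U\otimes\mathbb R^p\to\mathbb R^{p+q}$ by

$$\Lambda_0(x)(v\otimes r)=\rho(x)\bigl(\langle x,v\rangle r,\ \rho'(r)j_x(v)\bigr).$$

This function is continuous and even in $x$. For $x\otimes r\in K$, consider the space of vectors

$$w=x\otimes r'+v\otimes r,\qquad r'\in\mathbb R^p,\ v\in T_x. \tag{5}$$

We have $\Lambda_0(x)w=\rho(x)(r',\rho'(r)j_x(v))$, so $\Lambda_0(x)$ is injective on this space.

The products $x_\kappa x_\lambda$ separate the points of $X^1(U)/\pm1$. By the Stone–Weierstrass theorem, $\Lambda_0$ is a uniform limit of polynomial matrices in these products. By compactness, a sufficiently close approximation $\Lambda$ is still injective on all the spaces (5). Apply Lemma 2 to $\Lambda$, put $m=p+s$, and define

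$$E\bigl(x\otimes(r,z)\bigr)=\iota(x\otimes r)+L(x)z,\qquad x\in U,\ (r,z)\in\mathbb R^p\oplus\mathbb R^s .$$

The target has dimension $s+p+q=m+q$, and $E=\iota$ on $U\otimes\mathbb R^p$.

A tangent vector at $x\otimes r\in K$ has the form $w+x\otimes(0,z)$, with $w$ as in (5). Its image is $\iota(w)+L(x)z$. If this image is zero, then $\Lambda(x)w=0$. Hence $w=0$, and then $z=0$. $\square$

**Definition 2.** A linear map $A:V\to\mathbb R^m$ is *admissible* if it is injective on $X$, it is injective on every tangent space of $X\setminus\{0\}$, and the first $p$ entries of $Ax$ are not all zero for any $x\in X\setminus\{0\}$. For $0<t\le1$, let $A_t$ be obtained by multiplying the last $m-p$ rows of $A$ by $t$.

If $A$ is admissible, so is $A_t$. By compactness,

$$\operatorname{dist}\bigl(A_tx/\|A_tx\|,\ S^{p-1}\bigr)\to0\quad\text{as }t\to0,\ \text{uniformly in }x\in X^1, \tag{6}$$

where $S^{p-1}$ is the unit sphere of $\mathbb R^p\subset\mathbb R^m$.

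**Lemma 4.** If all mode sizes are at most $J$, there is an admissible map with at most $\sum_n\tau(I_n)+C_J$ rows, where $C_J$ depends only on $J$.

*Proof.* Form groups of $g$ modes of equal size, leaving at least one and at most $gJ$ modes ungrouped. On the ungrouped modes, $x\mapsto(\rho(x)e_1,x)$ is admissible. Add zero rows until the number of rows is a multiple of $p$ that is large enough for Lemma 3 for all $I\le J$. This number is bounded in terms of $J$.

We add the groups one at a time. Let $A:V'\to\mathbb R^m$ be admissible on the modes treated so far. Let $U$ be the next group, and take $E$ from Lemma 3. The map $w\mapsto Ew/\|Ew\|$ is injective on the compact set $K\subset X^1(U\otimes\mathbb R^m)$ and is an immersion at its points. It is therefore an injective immersion on a neighborhood $\Omega$ of $K$.

Since $E$ is injective on $U\otimes\mathbb R^p$, there is a linear map $\Pi:\mathbb R^{m+q}\to\mathbb R^p$ with $\Pi E(x\otimes r)=\rho(x)r$ for $r\in\mathbb R^p$. This map is surjective. After shrinking $\Omega$, the map $\Pi E$ has no zero on $\Omega$.

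The map $\mathrm{Id}_U\otimes A_t$ is injective on rank-1 tensors. Indeed, $x\otimes A_tx'=y\otimes A_ty'\ne0$ implies $y=cx$ and $A_tx'=A_t(cy')$, so $x'=cy'$. It is also injective on tangent spaces. If $v\in T_x$ and $v'$ is tangent to $X(V')$ at $x'$, then $v\otimes A_tx'+x\otimes A_tv'=0$ forces $v=0$ and $v'=0$.

By (6), for small $t$ the normalized images of all rank-1 tensors under $\mathrm{Id}_U\otimes A_t$ lie in $\Omega$. Choose coordinates on $\mathbb R^{m+q}$ that begin with $\Pi$. Then $E\circ(\mathrm{Id}_U\otimes A_t)$ is admissible. It has $g\tau(I)$ more rows than $A$, so its number of rows is again a multiple of $p$. $\square$

### 3.2. Bounds on the number of equations

**Theorem 2.** If $2\le I_n\le J$ for all $n$, then

$$\sum_{n=1}^N(\hat I_n-1)-\hat J+1\ \le\ \mu_1\ \le\ \sum_{n=1}^N\tau(I_n)+C_J .$$

In particular, if all $I_n\le9$, then $\mu_1=\sum_n(\hat I_n-1)+O(1)$, with an absolute implied constant.

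*Proof.* The upper bound is Lemma 4. The last assertion follows from the two bounds and (P2).

For the lower bound, let $A:V\to\mathbb R^M$ be injective on $X$. For $x\in X^1$ and a unit vector $v\in T_x$, let $\gamma$ be the geodesic of $X^1$ with $\gamma(0)=x$ and $\gamma'(0)=v$. Fix $\varepsilon>0$ below the injectivity radius and put

$$D(x,v)=A\bigl(\gamma(\varepsilon)-\gamma(-\varepsilon)\bigr)\ne0 .$$

This function is even in $x$ and odd in $v$.

The pairs of lines $(\mathbb Rx,\mathbb Rv)$ form the projective bundle $P(TY)$. We use cohomology modulo two, with $a_n$ the generator from the $n$th factor of $Y$. The line bundle with fiber $\mathbb Rx$ has class $h=\sum_na_n$. The tautological bundle has fiber $\operatorname{Hom}(\mathbb Rx,\mathbb Rv)$ and class $\ell$. Hence the line bundle with fiber $\mathbb Rv$ has class $\ell+h$.

The function $D$ embeds this last bundle in the trivial bundle of rank $M$, so $(\ell+h)^M=0$. Since $\hat J$ is a power of two, $h^{\hat J}=\sum_na_n^{\hat J}=0$. Expanding $\ell=(\ell+h)+h$ gives

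$$\ell^{M+\hat J-1}=0. \tag{7}$$

On the other hand,

$$\bar w(TY)=\prod_n(1+a_n)^{-I_n}=\prod_n(1+a_n)^{\hat I_n-I_n}.$$

Its component of degree $j=\sum_n(\hat I_n-I_n)$ is $\prod_na_n^{\hat I_n-I_n}$. This is nonzero because $\hat I_n-I_n<I_n$. By (P3), $\ell^{d-1+j}\ne0$. Comparison with (7) gives $M+\hat J-1\ge d+j=\sum_n(\hat I_n-1)$. $\square$

## 4. SOLUTIONS OF HIGHER RANK

We now compress blocks of modes with the maps of Lemma 4, while retaining a small uncompressed copy of each block. Subsection 4.1 shows that only a bounded number of these copies matter for a tensor of low rank. Subsection 4.2 combines this fact with a generic projection.

### 4.1. Reduction to a bounded number of blocks

Put $k=2R$. Partition the modes into $B=\lceil\sqrt N\rceil$ nonempty blocks of at most $B$ modes each, so that $V=V_1\otimes\cdots\otimes V_B$. Lemma 4 gives admissible maps $A_\beta:V_\beta\to\mathbb R^{m_\beta}$ with

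$$\sum_\beta m_\beta\le\sum_n\tau(I_n)+C_JB. \tag{8}$$

For $t,\eta\in(0,1]$, define

$$\Psi_\beta=(A_{\beta,t},\ \eta\,\mathrm{Id}):V_\beta\to W_\beta=\mathbb R^{m_\beta}\oplus V_\beta,\qquad \Psi=\bigotimes_\beta\Psi_\beta:V\to W=\bigotimes_\beta W_\beta .$$

The map $\Psi$ is injective. For a set $S$ of blocks, define $\Psi^S$ by replacing $\Psi_\beta$ with $(A_{\beta,t},0)$ for every $\beta\notin S$.

**Lemma 5.** Fix $t$. Let $T_\nu$ be a sequence of nonzero tensors of rank at most $k$, and let $\eta_\nu\to0$. There are a set $S$ with $|S|\le k^2$ and a constant $C$ such that, along a subsequence and with $\eta=\eta_\nu$,

$$\|\Psi T_\nu-\Psi^ST_\nu\|\le C\eta_\nu\|\Psi T_\nu\| .$$

*Proof.* We suppress the index $\nu$. All constants in this proof are independent of $\nu$.

*Choice of coordinates.* Write $T=\sum_{i=1}^k\lambda_i\bigotimes_\beta x_{i\beta}$ with $x_{i\beta}\in X^1(V_\beta)$. Pass to a subsequence along which all $x_{i\beta}$ converge. The vectors $y_{i\beta}=A_{\beta,t}x_{i\beta}$ then have nonzero limits. Choose a fixed basis of each $\mathbb R^{m_\beta}$ in which these limits have nonzero first coordinates. This changes norms only by constant factors. Rescale the $x_{i\beta}$ and adjust the $\lambda_i$ so that the first coordinate of every $y_{i\beta}$ is one. The rescaled vectors still have nonzero limits.

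The map $A_{\beta,t}$ embeds $X(V_\beta)\setminus\{0\}$ as a closed smooth submanifold of $\mathbb R^{m_\beta}\setminus\{0\}$. By extending its inverse and applying a cutoff, we obtain a fixed smooth map $F_\beta:\mathbb R^{m_\beta}\to V_\beta$ with compact support such that $x_{i\beta}=F_\beta(y_{i\beta})$.

Let $f_{\beta j}\in\mathbb R^k$ collect the $j$th coordinates of $\Psi_\beta x_{1\beta},\dots,\Psi_\beta x_{k\beta}$. These vectors are bounded, and $f_{\beta1}$ is the all-ones vector $\mathbf 1$. With $*$ the entrywise product, call

$$f=f_{1j_1}*\cdots*f_{Bj_B}$$

a *monomial*, with support $\{\beta:j_\beta\ne1\}$. The coordinates of $\Psi T$ are the numbers $f^{\mathrm T}\lambda$. Define a seminorm on $\mathbb C^k$ by $\|\zeta\|_*=\max_f|f^{\mathrm T}\zeta|$, where $f$ ranges over all monomials.

*Choice of $S$.* Any $k$ vectors $v_1,\dots,v_k\in\mathbb R^k$ satisfy

$$\bigl(v_1-(v_1)_1\mathbf 1\bigr)*\cdots*\bigl(v_k-(v_k)_k\mathbf 1\bigr)=0 .$$

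Applying this identity repeatedly, we write every monomial as a combination, with bounded coefficients, of monomials supported on fewer than $k$ blocks. Among the latter, choose a basis of their span that has maximal volume. By Cramer's rule, each of them has coefficients of modulus at most one in this basis.

Let $S$ be the union of the supports of the basis elements. Then $|S|\le k^2$, and $S$ is constant along a subsequence. Moreover,

$$\|\zeta\|_*\le C\max_{\operatorname{supp}f\subset S}|f^{\mathrm T}\zeta| .$$

If $\beta\notin S$ and $\operatorname{supp}f\subset S$, then $f*f_{\beta j}$ is again a monomial. Consequently,

$$\|f_{\beta j}*\zeta\|_*\le C\|\zeta\|_*\qquad(\beta\notin S). \tag{9}$$

*Multiplication by smooth functions.* Fix $\beta\notin S$. For $\omega\in\mathbb R^{m_\beta}$, let $\theta=\sum_{j\le m_\beta}\omega_jf_{\beta j}$, so that $\theta_i=\langle\omega,y_{i\beta}\rangle$. Newton interpolation at $\theta_1,\dots,\theta_k$ gives the entrywise identity

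$$e^{\mathrm i\theta}=\sum_{r=0}^{k-1}c_r\,(\theta-\theta_1\mathbf 1)*\cdots*(\theta-\theta_r\mathbf 1).$$

The $c_r$ are divided differences of $s\mapsto e^{\mathrm is}$ at real nodes, so $|c_r|\le1/r!$. By (9),

$$\|e^{\mathrm i\theta}*\zeta\|_*\le C(1+\|\omega\|)^{k-1}\|\zeta\|_* .$$

The Fourier transform of each component $F$ of $F_\beta$ decays faster than any power. Fourier inversion therefore gives

$$\bigl\|(F(y_{i\beta}))_{i=1}^k*\zeta\bigr\|_*\le C\|\zeta\|_*. \tag{10}$$

*Conclusion.* A nonzero coordinate of $\Psi T-\Psi^ST$ uses the summand $V_\beta$ of $W_\beta$ for some $\beta\notin S$. It thus equals $\eta f^{\mathrm T}\bigl((F(y_{i\beta}))_i*\lambda\bigr)$ for a monomial $f$ and a component $F$ of $F_\beta$. By (10), its modulus is at most $C\eta\|\lambda\|_*$. Since $\|\lambda\|_*$ is the maximum norm of $\Psi T$, the lemma follows. $\square$

### 4.2. Bounds on the number of equations

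**Theorem 3.** Let $2\le I_n\le J$ for all $n$.

(a) There is a constant $C_{J,R}$, depending only on $J$ and $R$, such that
$$\mu_R\le(2R-1)\sum_n\tau(I_n)+C_{J,R}\sqrt N .$$

(b) If $s\ge0$ is an integer with $2^s\le d-(2R-2)(J-1)$, then
$$\mu_R\ge2^s\bigl(2R-\alpha(R)\bigr)+\alpha(R).$$

(c) If all $I_n$ equal a fixed $I\in\{2,4,8\}$ and $R$ is a fixed power of two, then
$$\limsup_{N\to\infty}\ \mu_R/d=2R-1 .$$

*Proof.* (a) We construct a matrix of the form $G\Psi$, choosing first $G$, then $t$, and finally $\eta$. The $O(\cdot)$ terms depend only on $J$ and $R$.

*Choice of $G$.* For a set $S$ of at most $k^2$ blocks, let $Z_S$ be the product of the unit spheres of $\mathbb R^{m_\beta}$, $\beta\notin S$. Let $Z_S^0\subset Z_S$ be the product of the unit spheres of the subspaces $\mathbb R^p$. Consider all nonzero tensors

$$w=\sum_{i=1}^k\lambda_i\ \bigotimes_{\beta\in S}\Psi_\beta x_{i\beta}\ \otimes\ \bigotimes_{\beta\notin S}(z_{i\beta},0)\ \in W,$$

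where $t,\eta\in(0,1]$, $\lambda_i\in\mathbb R$, $x_{i\beta}\in X^1(V_\beta)$, and $z_i\in Z_S$ vary freely. Let $\Gamma_S$ be the closure of the set of pairs $(z_1,w/\|w\|)$. This set is compact and semialgebraic. Counting parameters and using (P5), we find

$$\dim\Gamma_S\le k\dim Z_S+O(\sqrt N).$$

The group $\prod_{\beta\notin S}\mathrm O(m_\beta)$ acts on $\Gamma_S$ and is transitive on $Z_S$. The projection $\Gamma_S\to Z_S$ is equivariant, so all its fibers have dimension $\dim\Gamma_S-\dim Z_S$. Since $\dim Z_S^0\le(p-1)B$, the part of $\Gamma_S$ over $Z_S^0$ has dimension at most $(k-1)\dim Z_S+O(\sqrt N)$.

Project these parts to $W$, and let $\mathcal L$ be their union over all $S$. Put $M=\dim\mathcal L+1$. By (8),

$$M\le(k-1)\sum_n\tau(I_n)+O(\sqrt N).$$

For each $w\in\mathcal L$, the linear maps $G:W\to\mathbb R^M$ with $Gw=0$ form a subspace of codimension $M$. Since $M>\dim\mathcal L$, (P5) shows that some $G$ has no zero on $\mathcal L$. Fix such a $G$.

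*Choice of $t$.* For each $S$, the set

$$D_S=\{z:\ (z,w)\in\Gamma_S\text{ and }Gw=0\text{ for some }w\}$$

is compact and disjoint from $Z_S^0$. Let $Z_S(t)$ be the compact set of tuples $(A_{\beta,t}x_\beta/\|A_{\beta,t}x_\beta\|)_{\beta\notin S}$ with $x_\beta\in X^1(V_\beta)$. By (6), we can fix $t$ such that $Z_S(t)\cap D_S=\emptyset$ for all $S$.

*Choice of $\eta$.* We claim that, for small $\eta$, the kernel of $G\Psi$ contains no nonzero tensor of rank at most $k$. Otherwise, there are such tensors $T_\nu$ for a sequence $\eta_\nu\to0$. Take $S$ and a subsequence as in Lemma 5. For large $\nu$, the vector $w_\nu=\Psi^ST_\nu/\|\Psi^ST_\nu\|$ is defined, and $Gw_\nu\to0$.

By construction, $(z_\nu,w_\nu)\in\Gamma_S$ for some $z_\nu\in Z_S(t)$. A limit point of these pairs gives an element of $Z_S(t)\cap D_S$, which is a contradiction. This proves (a).

(b) Restrict the factors to the form $u_n=(1,v_n)$, with $v=(v_1,\dots,v_N)\in\mathbb R^d$. Let $Q\subset\mathbb R^d$ be a generic subspace of dimension $2^s$. By the assumption on $s$, no nonzero vector of $Q$ is supported on $k-2$ or fewer modes. Thus two distinct points of $Q$ differ in at least $k-1$ modes.

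Take $k$ distinct points of $Q$ and single out one of them. Assign to each of the other $k-1$ points a mode in which it differs from the chosen point. The assignment can be made greedily so that no mode is used twice. In each assigned mode, take a linear form that vanishes on the factor of the assigned point but not on that of the chosen point. In the remaining modes, take the first coordinate.

The product of these forms vanishes on the other $k-1$ tensors but not on the chosen one. Hence the $k$ tensors are linearly independent. Their span consists of tensors of rank at most $k$, so any map $A$ as in Definition 1 is injective on it. Therefore $v\mapsto A\bigotimes_n(1,v_n)$ is $k$-regular on $Q$. Now apply (P4), noting that $\alpha(k)=\alpha(R)$.

(c) For these mode sizes, (P2) gives $\sum_n\tau(I_n)=d$. By (a), the limit superior is at most $2R-1$. For each $s$, take the least $N$ with $(N-2R+2)(I-1)\ge2^s$. Then $2^s=d-O(1)$, and (b), with $J=I$ and $\alpha(R)=1$, gives $\mu_R\ge(2R-1)d-O(1)$. $\square$

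## 5. CONCLUSION AND FUTURE RESEARCH

We have examined how far the uniqueness guarantee of [1] can be extended from one tensor to all real tensors of a given rank. For rank one and size $2\times\cdots\times2$, the extension costs no additional equation when $N$ is even and exactly one when $N\ge3$ is odd. The optimal system has a closed-form solution. For rank one and mode sizes up to nine, we determined the minimal number of equations up to an additive constant. For fixed rank and mode sizes 2, 4, or 8, the leading coefficient drops from $2R$ to at most $2R-1$.

Three questions remain. First, we have not matched the bounds of Theorem 2 for general mode sizes. Second, Theorem 3(c) determines only a limit superior, and only when $R$ is a power of two. Third, Sections 3 and 4 are existence proofs with large constants. Explicit, well-conditioned matrices with a fast solver, as in Section 2, remain to be found in those cases.
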